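\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\mh}{\hat m}
\newcommand{\shat}{\hat s_{\hat m}}
\newcommand{\Ka}{K^{\mathrm a}}
\newcommand{\Kf}{K^{\mathrm f}}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}

\begin{document}
\title[Minimal and optimal penalties for segmentation]{Minimal and Optimal Penalties for the Segmentation of Multiparameter Exponential Family Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study penalized maximum-likelihood segmentation in a multiparameter exponential family, with penalty $|m|(c\log(n/|m|)+b)$ for a partition $m$ into $|m|$ segments. Cleynen and Lebarbier proved a Hellinger oracle inequality for this estimator when the sufficient statistics have positive means, the segments have length at least of order $\log^2n$, and the penalty is large enough. We remove the first condition, replace the second by a fixed minimal length, and find the critical values of $c$. They depend on one number $\omega\le1$, the tail exponent of the likelihood ratio statistic on a single segment. An oracle inequality holds for $c>1/(2\omega)$ and fails for $c<1/(2\omega)$. For $c>1/\omega$ it holds with leading constant $1+\varepsilon$, in a truncated Kullback--Leibler loss that dominates the Hellinger loss. We show that $\omega=1$ for all one-parameter families and for categorical variables, whereas $\omega=1-1/\ell$ for Gaussian segments of length at least $\ell$ with unknown mean and variance. For long segments we compute the best leading constant for every family: it is $\max\{1,1/(2c-1)\}$ if $c>1/2$, and infinite otherwise.
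\end{abstract}

\maketitle

\section{Introduction}

Penalized likelihood is the usual way to choose the number of segments in a change-point problem, and its behavior is governed by constants in the penalty that theory seldom identifies. We determine the leading one in the following model. The observations are independent, with
\[
Y_t\sim\mathcal G(\theta_t)=s(t),\qquad 1\le t\le n,
\]
where $\mathcal G(\theta)$ has density
\[
g_\theta(y)=\exp[\theta\cdot T(y)-A(\theta)]
\]
with respect to a reference measure. The family is minimal, its natural parameter space $\N\subset\mathbb R^d$ is open, and the $\theta_t$ lie in a compact set $\Theta\subset\N$. Passing to the convex hull, we take $\Theta$ convex. The sequence $(\theta_t)$ is otherwise arbitrary, and we estimate it by a piecewise constant one.

Cleynen and Lebarbier \cite[Theorem 2.1]{CL}, extending their work on count data \cite{CL14}, proved that the penalized maximum-likelihood estimator $\shat$ satisfies
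\begin{equation}\label{old}
\E[h^2(s,\shat)]\le C_\beta\inf_m\{K(s,\bar s_m)+\pen(m)\}+C
\end{equation}
when $\pen(m)\ge\beta d|m|(1+4\sqrt{L_m})^2$. Here $h$ is the Hellinger distance, $K(s,\bar s_m)$ is the Kullback--Leibler bias of the partition $m$, and the weights are $L_m=1.1+\log(n/|m|)$ for an exhaustive search. They assume that the coordinates of $T$ have positive means and that all segments have length at least $\Gamma\log^2n$. The constant $\beta$ depends on the family and on $\Theta$. In practice they calibrate it by the slope heuristic of Birg\'e and Massart \cite{BM}, which doubles the smallest penalty that prevents overfitting.

Other bounds of the form \eqref{old} are known for Gaussian means \cite{BM,Leb} and for general penalized likelihoods \cite{ALR}. The $\rho$-estimators of \cite{BB,Chen} need no compactness and tolerate misspecification, which we do not consider; they use a different criterion and their bounds have large numerical constants. Penalties for recovering the change-points themselves are studied in \cite{VFLR,ZEF}. To our knowledge, neither the smallest admissible penalty nor the best leading constant has been found for likelihood segmentation in a general exponential family. Arlot \cite[Sections 4.7 and 8.3.4]{Arlot} reports only partial proofs of the slope heuristic for collections this large. He also points out \cite[Section R.4.5]{ArlotR} that the minimal and optimal penalties should then depend on the law of the data, so that their ratio might not be known in advance.

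We show that both penalties do depend on the law, through a single exponent $\omega$, and that their ratio does not. The coefficient of $|m|\log(n/|m|)$ is $1/(2\omega)$ in the minimal penalty. It is $1/\omega$ in the optimal penalty, by which we mean the threshold beyond which the loss plus the selected penalty matches the infimum in \eqref{old} up to a factor $1+\varepsilon$. Values $\omega<1$ occur only with several parameters, and come from nearly degenerate fits on short segments. For the long segments of \cite{CL} this effect disappears, and we obtain the exact leading constant as a function of the penalty.

Several of our tools are standard. Fractional moments of likelihood ratios are used as in \cite{BC,Zhang}. Rounding the ends of an interval at a resolution proportional to its length comes from multiscale testing \cite{DS,VFLR}, and a reduction to regions with at most one change appears in \cite{ZEF}. The main step here is a decomposition of any partition, relative to an arbitrary $s$, in which at most half of the segments gain a logarithmic amount of likelihood by chance, and as many segments can be removed at almost no cost in bias.

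Section \ref{proc} defines the procedure and states the results. Section \ref{exp} contains the exponential bounds and Section \ref{proof} the proofs. The exponent $\omega$ is computed for classic laws in Section \ref{classic}.

\section{Model Selection Procedure}\label{proc}

\subsection{Penalized maximum-likelihood estimator}

The parameters are fitted in a set $\F$, which is either $\N$, as in \cite{CL}, or a compact convex set with $\Theta\subset\F\subset\N$. For a partition $m$ of $\{1,\dots,n\}$ into intervals, $\mathcal S_m$ is the set of sequences $u\in\F^n$ that are constant on each segment of $m$. We identify a sequence with the corresponding distribution, write $T_t=T(Y_t)$, and set
\begin{gather*}
D(\theta,v)=A(v)-A(\theta)-\nabla A(\theta)\cdot(v-\theta),\\
\gamma(u)=\sum_{t=1}^n[A(u_t)-u_t\cdot T_t],\qquad K(s,u)=\sum_{t=1}^nD(\theta_t,u_t).
\end{gather*}
Thus $D(\theta,v)$ is the Kullback--Leibler divergence between $\mathcal G(\theta)$ and $\mathcal G(v)$. Let $\hat s_m$ and $\bar s_m$ minimize $\gamma$ and $K(s,\cdot)$ over $\mathcal S_m$. Given a collection $\M_n$ of partitions, define
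\[
\mh\in\operatorname*{arg\,min}_{m\in\M_n}\{\gamma(\hat s_m)+\pen(m)\},\qquad
R(s)=\min_{m\in\M_n}\{K(s,\bar s_m)+\pen(m)\},
\]
ties being broken by a fixed rule.

When $\F=\N$, the likelihood of a segment may have no maximizer, as for Poisson counts that are all zero. Then $\gamma(\hat s_m)$ means the infimum, and we count the divergence as $+\infty$ on that segment. For this reason we fix any $M\ge2$ and use the loss
\[
K_M(s,u)=\sum_{t=1}^n\min\{D(\theta_t,u_t),M\}.
\]
Each term of $h^2(s,u)=\sum_th^2(s(t),u(t))$ is at most $\min\{D(\theta_t,u_t)/2,1\}$. Hence $2h^2\le K_M$, whatever distribution is used on the segments without a maximizer. If $\F$ is compact and $M$ is large, then $K_M=K$.

Finally, for a sample of size $N$ from $\mathcal G(\theta)$, let
\[
\Lambda_N=\sup_{v\in\F}\prod_{t=1}^N\frac{g_v(Y_t)}{g_\theta(Y_t)}.
\]
The exponent associated with a minimal length $\ell\ge1$ is
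\begin{equation}\label{omega}
\omega=\sup\Big\{\alpha\in[0,1]:\ \sup_{N\ge\ell}\ \sup_{\theta\in\Theta}\E_\theta[\Lambda_N^\alpha]<\infty\Big\}.
\end{equation}
By Proposition \ref{laws}, $\omega=1$ for every $\ell$ if $d=1$, if the variables are categorical, or if $\F$ is compact.

\subsection{Main results}

We call $\M_n$ \emph{stable} if merging two adjacent segments of one of its partitions gives another one. Examples are all partitions built on a grid, and all partitions with a given minimal length.

\begin{thrm}\label{main}
Suppose that all segments of the partitions in $\M_n$ have length at least $\ell$, and that $\omega>0$. Let $c>1/(2\omega)$ and $\varepsilon>0$. There are constants $\varrho$, depending only on the family, $\Theta$, $\F$ and $M$, and $b$, depending also on $\ell$, $c$ and $\varepsilon$, such that the following hold for every $n$ and every $s\in\Theta^n$.
\begin{enumerate}
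\item[(i)] If $\pen(m)\ge|m|\,(c\log(n/|m|)+b)$ for all $m\in\M_n$, then
\begin{align*}
\E[K_M(s,\shat)]&\le\Big(\max\Big\{1,\frac{\varrho}{2c\omega-1}\Big\}+\varepsilon\Big)R(s),\\
\E[\pen(\mh)]&\le\Big(\frac{2c\omega}{2c\omega-1}+\varepsilon\Big)R(s).
\end{align*}
\item[(ii)] Suppose that $c>1/\omega$, that $\M_n$ is stable, and that $\pen(m)=f(|m|)$, where $f(0)=0$ and $f(k)-f(k-1)\ge c\log(n/k)+b$ for $1\le k\le n$. Then
\begin{equation}\label{sharp}
\E\big[K_M(s,\shat)+\pen(\mh)\big]\le(1+\varepsilon)\min_{m\in\M_n}\{K(s,\bar s_m)+\pen(m)\}.
\end{equation}
\end{enumerate}
\end{thrm}

Part (ii) applies to $f(k)=k(c\log n+b)$ and, by concavity, to $f(k)=k(c\log(n/k)+b+c)$. The next theorem shows that neither threshold can be lowered. In it and in Theorem \ref{exact}, $\Theta$ has nonempty interior, $c>0$ is fixed, and
\begin{equation}\label{pen}
\pen(m)=|m|\Big(c\log\frac n{|m|}+b_n\Big),\qquad b_n\to\infty,\quad b_n=o(\log n).
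\end{equation}

\begin{thrm}\label{lower}
Let $\M_n$ consist of all partitions whose segments have length at least $\ell$, and suppose that $\omega>0$.
\begin{enumerate}
\item[(i)] If $c<1/(2\omega)$ and $0<\delta<1-2c\omega$, then for infinitely many $n$ there is a constant sequence $s$ with $\E[K_M(s,\shat)]\ge n^\delta$, although $R(s)=O(\log n)$.
\item[(ii)] If $1/(2\omega)<c<1/\omega$, then
\[
\limsup_{n\to\infty}\ \sup_{s\in\Theta^n}\frac{\E[\pen(\mh)]}{R(s)}=\frac{2c\omega}{2c\omega-1}>2,
\]
so \eqref{sharp} fails for every $\varepsilon\le1$.
\end{enumerate}
\end{thrm}

For long segments no condition on $\omega$ is needed, and the best constant for the risk is the same in all families.

\begin{thrm}\label{exact}
Let $\M_n$ consist of all partitions built on a grid whose cells have lengths between $\ell_n$ and $n^{o(1)}$, where $\ell_n/\log n\to\infty$. Then
\[
\lim_{n\to\infty}\ \sup_{s\in\Theta^n}\frac{\E[K_M(s,\shat)]}{R(s)}=
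\begin{cases}
+\infty&\text{if }c\le1/2,\\
1/(2c-1)&\text{if }1/2<c\le1,\\
1&\text{if }c\ge1.
\end{cases}
\]
\end{thrm}

The theorem of \cite{CL} also allows arbitrary weights. We cover that case by a more classical argument.

\begin{prpstn}\label{weights}
Let $\M_n$ be any collection with minimal segment length $\ell_n$, let $L_m\ge0$, and put $\Sigma=\sum_{m\in\M_n}e^{-L_m|m|}$. For $c>1$ there is $b$ such that, if $\pen(m)\ge|m|(cL_m+b)$, then
\[
\E[K_M(s,\shat)]\le\Big(1+\frac C{c-1}\Big)\big(R(s)+c\log\Sigma\big)+Cn^3e^{-\delta\ell_n}.
\]
The constants $C,\delta>0$ depend only on the family, $\Theta$, $\F$ and $M$, and $b$ depends also on $c$. The last term is absent if $\F$ is compact.
\end{prpstn}

\begin{rmrk}
None of these statements requires positive means. The coefficient of the logarithm, which is $16\beta d$ in \cite{CL}, may be any number above $1/2$ when $\omega=1$ or when the segments are long, whatever $d$ and $\Theta$. The constant $b$ is not explicit. As in \eqref{old}, the benchmark $R(s)$ includes the penalty, so \eqref{sharp} does not assert efficiency relative to the unpenalized oracle risk.
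\end{rmrk}

\section{Exponential bounds}\label{exp}

If $\F$ is compact, put $\Theta_1=\F$. If $\F=\N$, recall that $\nabla A$ is a homeomorphism from $\N$ onto an open convex set \cite[Chapter 3]{Brown}. We can then choose $r_0>0$ and a compact convex set $\Theta_1$, with $\Theta\subset\Theta_1\subset\N$, such that $\nabla A(\Theta_1)$ contains the closed $r_0$-neighborhood of the convex hull of $\nabla A(\Theta)$. In both cases $\bar s_m$ takes its values in $\Theta_1$.

Choose $r_1>0$ so that the closed $r_1$-neighborhood $\Theta_2$ of $\Theta_1$ lies in $\N$. After rescaling $T$ and the parameters, there is $\kappa\ge1$ with $I\preceq\nabla^2A\preceq\kappa I$ on $\Theta_2$, and hence
\begin{equation}\label{quad}
\tfrac12|\theta-v|^2\le D(\theta,v)\le\tfrac\kappa2|\theta-v|^2,\qquad\theta,v\in\Theta_2.
\end{equation}
For an interval $J$, let $\bar\theta_J$ and $\bar T_J$ be the averages of $\theta_t$ and $T_t$ over $J$, and put
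\[
\LL_J(v)=\sum_{t\in J}\log\frac{g_v(Y_t)}{g_{\theta_t}(Y_t)},\qquad K_J(v)=\sum_{t\in J}D(\theta_t,v),\qquad X_J=\sup_{v\in\F}\LL_J(v).
\]
Then $\gamma(\hat s_m)-\gamma(s)=-\sum_{J\in m}X_J$, and
\begin{equation}\label{Klow}
K_J(v)\ge\tfrac12|J|\,|v-\bar\theta_J|^2,\qquad v\in\Theta_2.
\end{equation}
We call $J$ \emph{tame} if $X_J$ is attained at a point $\hat v_J\in\Theta_1$, and \emph{wild} otherwise. No interval is wild when $\F$ is compact. With $M_1=\max\{M,\max_{\Theta_1^2}D\}$, the loss of the fit on $J$ is at most
\[
\hat K_J=K_J(\hat v_J)\ \text{ if $J$ is tame},\qquad\hat K_J=M_1|J|\ \text{ if $J$ is wild}.
\]
Below, $C$ and $\delta$ denote positive constants that may change from line to line. They may depend on the family, $\Theta$, $\F$, $M$, $\ell$ and the numerical parameters of the statement, but never on $n$, $s$ or the intervals.

\subsection{Control of a single segment}

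Let $\xi_t=T_t-\nabla A(\theta_t)$. For $|x|\le r_1$ we have $\log\E e^{x\cdot\xi_t}=D(\theta_t,\theta_t+x)\le\kappa|x|^2/2$. Chernoff's bound in each coordinate gives
\begin{equation}\label{chernoff}
\P\big(|\bar T_J-\E\bar T_J|>y\big)\le2d\exp\Big(-\frac{|J|y^2}{2\kappa d}\Big),\qquad0<y\le r_1.
\end{equation}
Also $\LL_I(\vartheta)=\sum_{t\in I}(\vartheta-\theta_t)\cdot\xi_t-K_I(\vartheta)$. If $B$ is an interval, $\vartheta\in\Theta$ and $V=\sum_{t\in B}|\theta_t-\vartheta|^2$, Doob's $L^2$ inequality therefore gives
\begin{equation}\label{doob}
\Big\|\max_{I\subset B}|\LL_I(\vartheta)|\Big\|_2\le\kappa V/2+4\sqrt{\kappa V},
\end{equation}
the maximum being over intervals.

\begin{lmm}\label{tame}
Let $0<\alpha<1$ and $\beta_\alpha=(1-\alpha)/(1-\alpha+\kappa\alpha)$.
\begin{enumerate}
\item[(a)] For $w\in\Theta_2$, $\E\exp\{\alpha[\LL_J(w)+\beta_\alpha K_J(w)]\}\le1$.
\item[(b)] There are finite sets $W_j\subset\Theta_2$, $j\ge0$, such that, for $2^j\le|J|<2^{j+1}$, $0\le\beta\le1$, $a>0$ and $x\in\mathbb R^d$,
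\begin{gather}
\sup_{\Theta_1}(\LL_J+\beta K_J)\le\max_{W_j}(\LL_J+\beta K_J)+\kappa r_1^2,\label{net}\\
\sum_{w\in W_j}\exp(-a2^j|w-x|^2)\le C,\label{netsum}
\end{gather}
where $C$ depends on $a$ but not on $j$ or $x$.
\item[(c)] For $0\le\beta<\beta_\alpha$, $\E\exp\{\alpha\sup_{\Theta_1}(\LL_J+\beta K_J)\}\le C$.
\end{enumerate}
\end{lmm}

\begin{proof}
For (a), by independence it suffices to take $J=\{t\}$. Put $z=\alpha w+(1-\alpha)\theta_t$. Then $\E e^{\alpha\LL_J(w)}=e^{-Q}$, where
\[
Q=\alpha A(w)+(1-\alpha)A(\theta_t)-A(z)\ge\tfrac12\alpha(1-\alpha)|w-\theta_t|^2.
\]
Moreover $\alpha D(\theta_t,w)-Q=D(\theta_t,z)\le\frac12\kappa\alpha^2|w-\theta_t|^2\le\kappa\alpha Q/(1-\alpha)$. Hence $Q\ge\alpha\beta_\alpha D(\theta_t,w)$.

For (b), take $W_j=\Theta_2\cap r_1(d2^j)^{-1/2}\mathbb Z^d$, for which \eqref{netsum} is a bound on a Gaussian lattice sum. Any $v\in\Theta_1$ is a convex combination $\sum_i\lambda_iw_i$ of the vertices of a lattice cube. These lie within $r_12^{-j/2}$ of $v$, hence in $W_j$. The function $\phi=\LL_J+\beta K_J$ is an affine function minus $(1-\beta)|J|A$, so
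\[
\phi(v)-\sum_i\lambda_i\phi(w_i)=(1-\beta)|J|\sum_i\lambda_iD(v,w_i)\le\kappa r_1^2.
\]
For (c), \eqref{net} and (a) bound the expectation by $C\sum_{w\in W_j}e^{-\alpha(\beta_\alpha-\beta)K_J(w)}$. Now use \eqref{Klow} and \eqref{netsum}.
\end{proof}

\begin{lmm}\label{wild}
We have $\P(J\text{ wild})\le Ce^{-\delta|J|}$, with constants that do not depend on $\ell$. If $\omega>0$ and $|J|\ge\ell$, then:
\begin{enumerate}
\item[(a)] $\|(X_J)_+\|_4\le C|J|$;
\item[(b)] for $0<\alpha<\omega$ there is a constant $\zeta\in(0,1]$ such that, whenever $\sum_{t\in J}|\theta_t-\vartheta|^2\le\zeta$ for some $\vartheta\in\Theta$,
\[
\E\big[e^{\alpha X_J}\mathbf 1_{\{J\text{ wild}\}}\big]\le Ce^{-\delta|J|}.
\]
\end{enumerate}
\end{lmm}

\begin{proof}
A wild interval satisfies $|\bar T_J-\E\bar T_J|>r_0$, so the first claim follows from \eqref{chernoff}. For $\vartheta\in\Theta$, put $\Pi=\prod_{t\in J}g_{\theta_t}(Y_t)/g_\vartheta(Y_t)$, and let $\E_\vartheta$ refer to a sample from $\mathcal G(\vartheta)$. For any event $\mathcal E$ determined by $(Y_t)_{t\in J}$,
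\begin{equation}\label{change}
\E[e^{\alpha X_J}\mathbf 1_{\mathcal E}]=\E_\vartheta[\Pi^{1-\alpha}\Lambda_{|J|}^\alpha\mathbf 1_{\mathcal E}].
\end{equation}
If $q>1$ and $(q-1)|\theta_t-\vartheta|\le r_1$ on $J$, then
\begin{equation}\label{Lq}
\log\E_\vartheta\Pi^q=\sum_{t\in J}\big[D(\vartheta,\vartheta+q(\theta_t-\vartheta))-qD(\vartheta,\theta_t)\big]\le\frac{\kappa q^2}2\sum_{t\in J}|\theta_t-\vartheta|^2.
\end{equation}
This also controls the $L^q$ norm of $\Pi^{1-\alpha}\le1+\Pi$.

For (a), take $q>1$ with $(q-1)\operatorname{diam}\Theta\le r_1$, and then $\alpha>0$ with $\alpha q/(q-1)<\omega$. H\"older's inequality in \eqref{change} gives $\E e^{\alpha X_I}\le C$ for $\ell\le|I|<2\ell$. Split $J$ into such intervals $I$, and use $X_J\le\sum_IX_I$ and Minkowski's inequality.

For (b), take $\alpha'\in(\alpha,\omega)$, define $q$ by $2/q+\alpha/\alpha'=1$, and choose $\zeta$ with $q\sqrt\zeta\le r_1$. Apply H\"older's inequality to \eqref{change} with exponents $q$, $\alpha'/\alpha$, $q$. The first two factors are bounded by \eqref{Lq} and \eqref{omega}, and the third decays exponentially in $|J|$.
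\end{proof}

\subsection{Control of the segments through a fixed point}

\begin{lmm}\label{anchor}
Suppose that $\omega>0$ and let $0<\eta<1$. For $1\le\tau\le n$, the variable
\[
U_\tau=\max_{J\ni\tau,\ |J|\ge\ell}\big\{X_J+(1-\eta)\hat K_J-\eta\log|J|\big\}
\]
satisfies $\E(U_\tau)_+^2\le C$.
\end{lmm}

\begin{proof}
At most $N$ intervals of length $N$ contain $\tau$. By Lemma \ref{wild} and the Cauchy--Schwarz inequality, the wild intervals contribute at most
\[
\sum_{J\ni\tau,\ |J|\ge\ell}\E\big[((X_J)_++M_1|J|)^2\mathbf 1_{\{J\text{ wild}\}}\big]\le C\sum_{N\ge1}N^3e^{-\delta N}<\infty.
\]
Let $U'$ be the maximum over tame intervals. Choose $\alpha$ with $\beta_\alpha=1-\eta/2$, and for $w\in\Theta_2$ put $S(w)=\max_{J\ni\tau}[\LL_J(w)+\beta_\alpha K_J(w)]$. This is at most the sum of two independent nonnegative maxima of partial sums, one going right from $\tau$ and one going left from $\tau-1$. By Lemma \ref{tame}(a) and the maximal inequality for nonnegative supermartingales, each exceeds $x$ with probability at most $e^{-\alpha x}$. Hence $\E e^{\alpha S(w)/2}\le4$.

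An interval $J\ni\tau$ with $2^j\le|J|<2^{j+1}$ contains one of the at most two intervals $I_j^\pm$ of length $\lceil2^{j-1}\rceil$ that have $\tau$ as an endpoint. By \eqref{net},
\[
\E e^{\alpha U'/2}\le C\sum_{j\ge0}2^{-\alpha\eta j/2}\sum_\pm\sum_{w\in W_j}\exp\big(-\tfrac14\alpha\eta K_{I_j^\pm}(w)\big).
\]
This is bounded, by \eqref{Klow} and \eqref{netsum}.
\end{proof}

\subsection{Exponential bound for consecutive segments}

A \emph{chain} in an interval $B$ is a sequence $J_0,\dots,J_r$, $r\ge1$, of consecutive nonempty subintervals of $B$, such that $J_0$ begins at the first point of $B$ and $|J_i|\ge\ell$ for $i\ge1$. We write $n_i=|J_i|$ and
\[
H_1=\sum_{i=1}^r\log_+\frac{n_{i-1}}{n_i},\qquad H_2=\sum_{i=0}^r\log n_i.
\]

\begin{lmm}\label{chain}
Suppose that $\omega>0$ and let $0<\eta<1$. There are constants $\zeta\in(0,1]$ and $C_0$ such that, if $\sum_{t\in B}|\theta_t-\vartheta|^2\le\zeta$ for some $\vartheta\in\Theta$, then
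\[
V_B=\max_{\text{chains in }B}\Big\{\sum_{i=1}^rX_{J_i}-\frac{H_1}\omega-\eta H_2-C_0r\Big\}
\]
satisfies $\E(V_B)_+^2\le C$.
\end{lmm}

\begin{proof}
Put $\alpha=\omega(1-\eta\omega/4)$ and take $\zeta$ from Lemma \ref{wild}(b). Since $H_1\le H_2$,
\begin{equation}\label{slack}
\alpha(H_1/\omega+\eta H_2)\ge H_1+\eta\omega H_2/2.
\end{equation}
Translate $B$ so that it begins at $1$, and write $J_i=(\tau_{i-1},\tau_i]$ with $\tau_{-1}=0$.

\emph{Types of chains.} Label each index $1\le i\le r$ as tame or wild, in all $2^r$ ways. Let $j_i=\lfloor\log_2n_i\rfloor$. Put $e_i=0$ for wild indices, $e_i=j_i$ for the other indices in $\{0,\dots,r\}$, and $e_{r+1}=e_r$. Define
\[
\pi_i=\max\{1,2^{\min(e_i,e_{i+1})-2}\},\qquad\sigma_i=\pi_i\lfloor\tau_i/\pi_i\rfloor,\qquad0\le i\le r.
\]
The \emph{type} of a labelled chain consists of $r$, the labels, $(j_i)$ and $(\sigma_i)$. It determines the disjoint consecutive intervals $F_0,I_1,F_1,\dots,I_r,F_r$ given by
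\[
F_i=(\sigma_i,\sigma_i+\pi_i-1]\cap B,\qquad I_i=(\sigma_{i-1}+\pi_{i-1}-1,\sigma_i].
\]
For $i\ge1$, both $\pi_{i-1}-1$ and $\pi_i-1$ are at most $2^{j_i}/4$. Hence $|I_i|\ge2^{j_i}/2$, and $J_i$ consists of a final part of $F_{i-1}$, all of $I_i$, and an initial part of $F_i$. For a wild index, $F_{i-1}$ and $F_i$ are empty and $J_i=I_i$.

\emph{Bound for one type.} Fix a type and points $w_i\in W_{j_i}$ for its tame indices. Put $x_i=2^{j_i}|w_i-\vartheta|^2$ for these indices, and $x_i=1$ for the other indices in $\{0,\dots,r+1\}$. At position $t$, let $w_0$ and $w_{r+1}$ stand for $\theta_t$. Define
\[
\Phi_i=\max_\tau\ \prod_{t\in F_i,\ t\le\tau}\frac{g_{w_i}(Y_t)}{g_{\theta_t}(Y_t)}\prod_{t\in F_i,\ t>\tau}\frac{g_{w_{i+1}}(Y_t)}{g_{\theta_t}(Y_t)},
\]
with $\Phi_i=1$ if $F_i$ is empty. Change the law on $F_i$ to that with parameter $w_{i+1}$. Then $\E\Phi_i$ becomes the expected maximum of the martingale $\prod_{t\in F_i,\,t\le\tau}g_{w_i}(Y_t)/g_{w_{i+1}}(Y_t)$. Doob's $L\log L$ inequality and the bound $x\log_+x\le x\log x+1/e$ give
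\[
\E\Phi_i\le\frac e{e-1}\Big(1+\frac1e+\sum_{t\in F_i}D(w_i,w_{i+1})\Big)\le3\kappa(1+x_i)(1+x_{i+1}),
\]
because the sum is at most $\kappa(x_i+x_{i+1})$ by \eqref{quad}. By Jensen's inequality the same bound holds for $\E\Phi_i^\alpha$.

For a tame index, $K_{I_i}(w_i)\ge\frac14|I_i||w_i-\vartheta|^2-\frac12\ge x_i/8-1/2$. Lemma \ref{tame}(a) gives $\E e^{\alpha\LL_{I_i}(w_i)}\le Ce^{-2ax_i}$ with $a=\alpha\beta_\alpha/16$.

Let $\Psi$ be the maximum of $\exp(\alpha\sum_{i\ge1}X_{J_i})$ over the chains of this type whose labels are the true ones, and $\Psi=0$ if there is none. By \eqref{net},
\[
\Psi\le C^r\prod_{i\text{ wild}}e^{\alpha X_{I_i}}\mathbf 1_{\{I_i\text{ wild}\}}\ \sum_{(w_i)}\ \prod_{i\text{ tame}}e^{\alpha\LL_{I_i}(w_i)}\prod_{i=0}^r\Phi_i^\alpha.
\]
In each term the factors are independent. Using $(1+x)^2e^{-2ax}\le Ce^{-ax}$, then \eqref{netsum} and Lemma \ref{wild}(b), we obtain
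\begin{equation}\label{onetype}
\E\Psi\le C^r\prod_{i\text{ wild}}e^{-\delta2^{j_i}}\le C^r\prod_{i\text{ wild}}4^{-j_i}.
\end{equation}

\emph{Counting the types.} Fix $r$, the labels and $(j_i)$, and put $\sigma_{-1}=0$. Given $\sigma_{i-1}$, the number $\sigma_i$ is a multiple of $\pi_i$ in $(\sigma_{i-1},\sigma_{i-1}+3\cdot2^{j_i})$. This leaves at most $12\cdot2^{j_i-\min(e_i,e_{i+1})}$ choices. For $i<r$,
\[
j_i-\min(e_i,e_{i+1})\le(j_i-j_{i+1})_++(j_i-e_i)+(j_{i+1}-e_{i+1}),
\]
and for $i=r$ the exponent is $j_r-e_r$. The number of types is therefore at most
\begin{equation}\label{count}
12^{r+1}\prod_{i=1}^r2^{(j_{i-1}-j_i)_+}\prod_{i\text{ wild}}4^{j_i}.
\end{equation}
The corresponding chains satisfy $e^{H_1}\ge2^{-r}\prod_{i\ge1}2^{(j_{i-1}-j_i)_+}$ and $e^{H_2}\ge\prod_{i\ge0}2^{j_i}$. Combining \eqref{slack}, \eqref{onetype} and \eqref{count},
\[
\E e^{\alpha V_B}\le\sum_{r\ge1}e^{-\alpha C_0r}C^r\Big(\sum_{j\ge0}2^{-\eta\omega j/2}\Big)^{r+1},
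\]
which is at most $1$ when $C_0$ is large.
\end{proof}

\section{Proof of the main results}\label{proof}

\subsection{Decomposition of a partition}

Suppose that $\omega>0$, fix $0<\eta<1$, and take $\zeta$ from Lemma \ref{chain}. Divide $\{1,\dots,n\}$ from left to right into \emph{blocks}, each being the longest interval $B$ with the given first point such that $\sum_{t\in B}|\theta_t-\bar\theta_B|^2\le\zeta$. The blocks are not random. Their number $N_s$ satisfies
\begin{equation}\label{blocks}
N_s\le4R_0(s)/\zeta,\qquad R_0(s)=\min_m\{K(s,\bar s_m)+|m|\},
\end{equation}
where the minimum is over all partitions. Indeed, group the blocks into $\lfloor N_s/2\rfloor$ consecutive pairs. A partition $m$ cuts at most $|m|-1$ of the pairs. By maximality of the blocks and \eqref{quad}, each other pair contributes at least $\zeta/2$ to $K(s,\bar s_m)$.

A segment is \emph{anchored} if it contains the first point of a block, and \emph{free} otherwise. A free segment $J$ lies in one block $B$. We put $\vartheta_J=\bar\theta_B$ and $G_J=X_J-\LL_J(\vartheta_J)\ge0$. For a partition $m$, let
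\[
\Ka=\sum_{J\text{ anchored}}\hat K_J,\qquad\Kf=\sum_{J\text{ free}}\hat K_J,\qquad G=\sum_{J\text{ free}}G_J,
\]
so that $K_M(s,\hat s_m)\le\Ka+\Kf$.

\begin{prpstn}\label{structure}
There are a constant $C_\eta$ and a variable $Z\ge0$, with $\E Z\le\eta R_0(s)$, for which the following holds. Let $m$ be any partition with segments of length at least $\ell$, and put
\[
k=|m|,\qquad H=\log(n/k),\qquad\Delta=\eta kH+C_\eta k+Z.
\]
There are an integer $0\le p\le k/2$ and a partition $m'$, obtained from $m$ by merging segments, such that $|m'|\le k-p$ and
\begin{align}
\gamma(\hat s_m)-\gamma(s)&\ge(1-\eta)\Ka-G-\Delta,\label{S1}\\
G&\le pH/\omega+\Delta,\label{S2}\\
K(s,\bar s_{m'})&\le(1+\eta)\Ka+\Delta,\label{S3}\\
\Kf&\le(1+\eta)\varrho\,G+\Delta.\label{S4}
\end{align}
Here $\varrho$ depends only on the family, $\Theta$, $\F$ and $M$.
\end{prpstn}

\begin{proof}
For a block $B$ with first point $\tau$, let
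\[
Z_B=(U_\tau)_++(V_B)_++\max_{I\subset B}|\LL_I(\bar\theta_B)|.
\]
By \eqref{doob} and Lemmas \ref{anchor} and \ref{chain}, $\E Z_B^2\le C$, so $\E(Z_B-y)_+\le C/y$. By \eqref{blocks}, for a large enough constant $y$ the variable $Z=\sum_B(Z_B-y)_+$ satisfies $\E Z\le\eta R_0(s)$.

Associate with each anchored segment of $m$ the block in which it ends. The segment contains the first point of that block, so the associated blocks are distinct and their $Z_B$ sum to at most $ky+Z$. If a block $B$ contains free segments, they form a \emph{run} $J_1,\dots,J_r$ that immediately follows the anchored segment $J^*$ associated with $B$. Together with $J_0=J^*\cap B$ they form a chain. Different chains use different segments of $m$. By concavity,
\begin{equation}\label{concave}
\sum_{J\in m}\log|J|\le kH.
\end{equation}

\emph{Proof of \eqref{S1}.} For an anchored segment, $X_J\le-(1-\eta)\hat K_J+\eta\log|J|+U_\tau$, where $\tau$ is the first point of the associated block. Over a run with union $I$, we have $\sum_iX_{J_i}=\sum_iG_{J_i}+\LL_I(\bar\theta_B)$. Sum these relations and use \eqref{concave}.

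\emph{Proof of \eqref{S2}.} For each chain, split $n_0,\dots,n_r$ into maximal strictly decreasing stretches. Call \emph{peak} the first index of each stretch having at least two terms. Then $H_1$ is at most the sum of $\log n_i$ over the peaks. We make one exception: a chain with $r=1$ and $n_1>\eta n_0/(4\kappa)$ is given no peak, and it satisfies $H_1\le\log(4\kappa/\eta)$.

A chain has at most $\lfloor(r+1)/2\rfloor$ peaks, so their total number $p$ is at most $k/2$. Since $\log n_i\le H+kn_i/n$, the sum of $H_1$ over all chains is at most $pH+Ck$. Now \eqref{S2} follows from the definition of $V_B$ and \eqref{concave}.

\emph{Proof of \eqref{S3}.} Give each anchored segment $J$ the value $\hat v_J$ if it is tame, and any value in $\Theta$ if it is wild. Its Kullback--Leibler loss is then at most $\hat K_J$. If a run has $r=1$ and $n_1\le\eta n_0/(4\kappa)$, merge it with $J^*$ and give it the value $v$ of $J^*$. By \eqref{quad}, $n_0|v-\bar\theta_B|^2\le4K_{J^*}(v)+2$, so
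\[
K_{J_1}(v)\le\kappa\big(1+n_1|v-\bar\theta_B|^2\big)\le\eta\hat K_{J^*}+2\kappa.
\]
This removes one segment for one peak. Merge every other run into a single segment with value $\bar\theta_B$, whose loss is at most $\kappa/2$. This removes $r-1$ segments. Such a run has no peak if $r=1$, and at most $\lfloor(r+1)/2\rfloor\le r-1$ peaks if $r\ge2$. The resulting partition $m'$ satisfies $|m'|\le k-p$ and \eqref{S3}.

\emph{Proof of \eqref{S4}.} Let $J$ be free, and write $\vartheta=\vartheta_J$. Then
\begin{equation}\label{GJ}
G_J=|J|\sup_{v\in\F}\big\{(v-\vartheta)\cdot(\bar T_J-\nabla A(\vartheta))-D(\vartheta,v)\big\}.
\end{equation}
If $J$ is wild, then $|\bar T_J-\nabla A(\vartheta)|>r_0$. Take $v-\vartheta$ in this direction, with length $\min(r_1,r_0/\kappa)$. This gives $G_J\ge\delta_0|J|$ with $\delta_0=\frac12r_0\min(r_1,r_0/\kappa)$, and hence $\hat K_J\le(M_1/\delta_0)G_J$.

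If $J$ is tame, the first-order condition at $v=\hat v_J$ gives
\begin{equation}\label{first}
G_J=|J|D(v,\vartheta)+|J|(v-\vartheta)\cdot(\bar T_J-\nabla A(v))\ge|J|D(v,\vartheta),
\end{equation}
with equality if $v$ is interior to $\F$. Moreover,
\[
D(\theta_t,v)=D(\theta_t,\vartheta)+D(\vartheta,v)+(\nabla A(\theta_t)-\nabla A(\vartheta))\cdot(\vartheta-v).
\]
The last term is at most $\eta D(\vartheta,v)+\kappa^2|\theta_t-\vartheta|^2/(2\eta)$ in absolute value. Summing over $J$,
\begin{equation}\label{freeloss}
\big|\hat K_J-|J|D(\vartheta,v)\big|\le\eta|J|D(\vartheta,v)+\kappa^2/\eta.
\end{equation}
Since $D(\vartheta,v)\le\kappa D(v,\vartheta)$, we obtain \eqref{S4} with $\varrho=\max(\kappa,M_1/\delta_0)$, or $\varrho=\kappa$ if $\F$ is compact.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

Apply Proposition \ref{structure} to $\mh$, and write $P=\pen(\mh)$ and $R=R(s)$. Take $b\ge\max(1,C_\eta/\eta)$. In both parts of the theorem $\pen(m)\ge|m|(c\log(n/|m|)+b)$ and $c>1/2$. Hence $\Delta\le2\eta P+Z$ and $\E Z\le\eta R$.

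Let $m^*$ achieve $R$, and put $\Xi=\gamma(\bar s_{m^*})-\gamma(s)+\pen(m^*)$, so that $\E\Xi=R$. By the definition of $\mh$, \eqref{S1}, \eqref{S2} and $p\le k/2$,
\begin{equation}\label{basic}
(1-\eta)\Ka-G+P\le\Xi+\Delta,\qquad G\le\frac P{2c\omega}+\Delta.
\end{equation}
It follows that
\[
(1-\eta)\Ka+\Big(1-\frac1{2c\omega}-4\eta\Big)P\le\Xi+2Z.
\]
For small $\eta$ we deduce $\E[\Ka+P+G]=O(R)$ and $\E\Delta=O(\eta R)$. In this subsection the implied constants depend only on $c$, $\omega$ and $\varrho$, and not on $\eta$. Taking expectations in \eqref{basic} and \eqref{S4} now gives
\begin{gather}
\E\Ka-\E G+\E P\le R+O(\eta R),\label{E1}\\
2c\omega\,\E G\le\E P+O(\eta R),\qquad\E\Kf\le\varrho\,\E G+O(\eta R).\label{E2}
\end{gather}
Therefore both $\E\Ka+(2c\omega-1)\E G$ and $(1-1/(2c\omega))\E P$ are at most $R+O(\eta R)$. Since $K_M(s,\shat)\le\Ka+\Kf$, part (i) follows by taking $\eta$ small.

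In part (ii), stability gives $m'\in\M_n$, and the condition on $f$ gives $\pen(m')\le P-cpH$. By \eqref{S2} and \eqref{S3},
\[
R\le K(s,\bar s_{m'})+\pen(m')\le(1+\eta)\Ka+P-c\omega G+(1+c\omega)\Delta.
\]
Taking expectations and comparing with \eqref{E1}, we find $(c\omega-1)\E G=O(\eta R)$. As $c\omega>1$, \eqref{E1} and \eqref{E2} yield $\E[\Ka+\Kf+P]\le R+O(\eta R)$. This proves \eqref{sharp}.\qed

\subsection{Upper bounds for long segments}\label{long}

\subsubsection{Proof of Proposition \ref{weights}}

Suppose first that $\F$ is compact. Put $\alpha=1/c$ and $\beta=(c-1)/(c-1+2\kappa)<\beta_\alpha$. By Lemma \ref{tame}(c) and independence, for $b$ large enough,
\[
\E\sum_{m\in\M_n}\exp\big\{\alpha[\gamma(s)-\gamma(\hat s_m)+\beta K(s,\hat s_m)-\pen(m)]\big\}\le\Sigma.
\]
Keep the term $m=\mh$ and apply Jensen's inequality. Since $\E[\gamma(\shat)-\gamma(s)+\pen(\mh)]\le R(s)$, we get $\beta\,\E K(s,\shat)\le R(s)+c\log\Sigma$.

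The procedures with $\F=\N$ and $\F=\Theta_1$ have the same $R(s)$. They coincide unless an interval of length at least $\ell_n$ is wild, which has probability at most $Cn^2e^{-\delta\ell_n}$. The bound $K_M\le Mn$ completes the proof.\qed

\subsubsection{Upper bound in Theorem \ref{exact}}

By the last paragraph, replacing $\F=\N$ by $\Theta_1$ changes the risk by $o(1)$, uniformly in $s$. For both bounds in Theorem \ref{exact} we may thus assume that $\F$ is compact. Then $\omega=1$ by Lemma \ref{tame}(c), and we use Proposition \ref{structure} with $\ell=1$.

Put $y_n^2=10\kappa d\log n/\ell_n\to0$. Let $\Omega_n$ be the event that $|\bar T_J-\E\bar T_J|\le y_n$ for all intervals of length at least $\ell_n$. By \eqref{chernoff}, $\P(\Omega_n^c)\le2dn^{-3}$ for large $n$. On $\Omega_n$, every free segment satisfies $|\bar T_J-\nabla A(\vartheta_J)|\le y_n+\kappa\ell_n^{-1/2}$. Since $G_J\ge0$, \eqref{GJ} and \eqref{quad} give
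\begin{equation}\label{close}
|\hat v_J-\vartheta_J|\le2\big(y_n+\kappa\ell_n^{-1/2}\big)\longrightarrow0.
\end{equation}
By uniform continuity of $\nabla^2A$, there is a deterministic sequence $\varrho_n\to1$ such that, on $\Omega_n$,
\begin{equation}\label{sym}
\varrho_n^{-1}D(\hat v_J,\vartheta_J)\le D(\vartheta_J,\hat v_J)\le\varrho_nD(\hat v_J,\vartheta_J).
\end{equation}
So \eqref{S4} holds on $\Omega_n$ with $\varrho_n$ in place of $\varrho$, while $\E[\Kf\mathbf 1_{\Omega_n^c}]=o(1)$. For $c>1/2$ and each fixed $\eta$, Section \ref{proofmain} applies once $b_n$ is large. Letting $n\to\infty$ and then $\eta\to0$ gives the upper bound $\max\{1,1/(2c-1)\}$.

\subsection{Lower bounds}

We treat Theorems \ref{lower} and \ref{exact} together; in the latter, $\F$ is compact and $\omega=1$. Write $L=\log n$ and $\lambda=1/\omega$. ``With high probability'' means with probability tending to one along the values of $n$ considered.

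\begin{lmm}\label{spikes}
Let $0<a<1$. For infinitely many $n$, there are $\theta^0\in\Theta$ and $m_0\in\M_n$ such that, uniformly over $I\in m_0$, $|I|=n^{o(1)}$ and
\[
\P_{\theta^0}\big(\log\Lambda_{|I|}\ge a\lambda L\big)\ge n^{-a-o(1)}.
\]
If $\omega=1$, this holds for all large $n$, with $\theta^0$ a fixed interior point of $\Theta$.
\end{lmm}

\begin{proof}
If $\omega=1$, we use Cram\'er's change of measure. For large $x$ and $N\ge x^2$, there is $v\in\Theta$ with $ND(v,\theta^0)=x+x^{2/3}$. Under $\mathcal G(v)$, the sum $\sum_{t\le N}\log(g_v/g_{\theta^0})(Y_t)$ has this mean and variance $O(x)$. It therefore lies in $[x,x+2x^{2/3}]$ with probability at least $1/2$. Hence
\[
\P_{\theta^0}(\log\Lambda_N\ge x)\ge\tfrac12e^{-x-2x^{2/3}}.
\]
Take $x=aL$ and any $m_0\in\M_n$ with lengths between $L^2$ and $n^{o(1)}$.

If $\omega<1$, let $\omega<\alpha<1$. By \eqref{omega}, $e^{\alpha x}\P_\theta(\log\Lambda_N\ge x)$ is unbounded over $\theta\in\Theta$, $N\ge\ell$ and $x\ge0$. The contribution of tame samples is bounded, by Lemma \ref{tame}(c). So there are triples $(\theta,N,x)$, with $x$ arbitrarily large, for which the sample is wild and $\log\Lambda_N\ge x$ with probability at least $e^{-\alpha x}$. Lemma \ref{wild} then forces $N\le Cx$, with $C$ independent of $\alpha$. Choose such triples with $\alpha\downarrow\omega$ and $x\to\infty$. Put $\theta^0=\theta$ and $n=N\lfloor e^{\omega x/a}/N\rfloor$, and let $m_0$ have segments of length $N$. Then $a\lambda L\le x=(1+o(1))a\lambda L$, which proves the claim.
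\end{proof}

A \emph{spike} is a segment $I\in m_0$ on which $\theta_t=\theta^0$ and $X_I\ge a\lambda L$. These events are independent for distinct segments. Every partition obtained by merging segments of $m_0$ belongs to $\M_n$.

\subsubsection{The case $c<\lambda/2$}

Let $\theta_t=\theta^0$ for all $t$, so that $R(s)=O(L)$ and every $X_J$ is nonnegative. Take $2c\omega<a<1$. By Chebyshev's inequality, with high probability there are $j\ge n^{1-a-o(1)}$ spikes. They can be isolated by a partition with at most $2j+1$ segments, so
\[
\sum_{J\in\mh}X_J\ge ja\lambda L-(2j+1)(cL+b_n)\ge j
\]
for large $n$. By \eqref{omega} and a union bound, $\max_{|J|\ge\ell}X_J\le CL$ with high probability.

There is a fixed $r_2>0$ such that the open ball of radius $r_2$ around $\theta^0$ lies in $\F\cap\Theta_2$, and $D(\theta^0,\cdot)\le M$ on it. If the maximizer on $J$ lies in this ball, the equality in \eqref{first} shows that $X_J$ is at most $\kappa$ times the loss on $J$. Otherwise that loss is at least $\min(r_2^2/2,M)$, by convexity of $D(\theta^0,\cdot)$ and our convention when there is no maximizer. Thus $\sum_{J\in\mh}X_J\le CL\,K_M(s,\shat)$, and $K_M(s,\shat)\ge n^{1-a-o(1)}$ with high probability. Taking $a$ close to $2c\omega$ proves Theorem \ref{lower}(i), and Theorem \ref{exact} for $c<1/2$.

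\subsubsection{The case $\lambda/2\le c<\lambda$}

The jumps of $s$ will be so small that each can be moved to a nearby spike at negligible cost. Isolating the spike then requires only one additional segment.

Fix $\mu\in(2c-\lambda,c]$ and a large integer $q$, and put $a=1-1/q$ and $\eta=1/q$. We let $n\to\infty$ with $q$ fixed. The terms written $O(1)$ are bounded, for large $n$, by constants depending only on $c$, $\lambda$ and $\mu$.

\emph{The sequence $s$.} Merge the segments of $m_0$ into $q$ pieces of length $(1+o(1))n/q$. Let $\|x\|_0^2=x^\top\nabla^2A(\theta^0)x$, and choose $\theta^1\in\Theta$ with $\|\theta^1-\theta^0\|_0^2=8\mu qL/n$. Let $s$ equal $\theta^0$ on the odd pieces and $\theta^1$ on the even ones. Using the constant fit $(\theta^0+\theta^1)/2$, we get
\begin{equation}\label{Rup}
R(s)\le(\mu q+c+o(1))L.
\end{equation}
On any interval $J$, the minimizer $v$ of $K_J$ satisfies $K_J(v)\le K_J(\theta^0)$. By \eqref{quad} and \eqref{Klow}, $|v-\theta^0|\le C|\theta^1-\theta^0|\to0$. Let $S_J$ be the number of points of $J$ in odd pieces minus the number in even pieces. Taylor's formula gives
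\[
K_J(v)\ge\big(\tfrac12-o(1)\big)\sum_{t\in J}\|\theta_t-v\|_0^2\ge(1-o(1))\frac{\mu qL}n\Big(|J|-\frac{S_J^2}{|J|}\Big).
\]
The pieces alternate, so $S_J^2/|J|\le|S_J|\le(1+o(1))n/q$. Uniformly over partitions $m'$, we conclude that
\begin{equation}\label{bias}
K(s,\bar s_{m'})\ge\big(\mu(q-|m'|)-o(1)\big)L,
\end{equation}
the inequality being trivial for $|m'|\ge q$.

\emph{A competing partition.} For each of the $q-1$ jumps, consider the window formed by the $\lfloor n/L\rfloor$ nearest points of the adjacent odd piece. It contains $n^{1-o(1)}$ segments of $m_0$, so with high probability it contains a spike. Choose one spike per window. These spikes and the $q$ intervals they delimit form a partition with $2q-1$ segments.

Fit the spikes by maximum likelihood, and give the $i$th remaining interval the value of $s$ on the $i$th piece. Outside the spikes, this differs from $s$ only between each jump and its spike, where $\theta^1$ replaces $\theta^0$. By \eqref{doob} applied to the windows, these stretches change the contrast by a quantity bounded in probability. Hence, with high probability,
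\begin{align*}
\gamma(\shat)-\gamma(s)+\pen(\mh)&\le[(2q-1)c-(q-1)a\lambda+o(1)]L\\
&\le[(2c-\lambda)q+2\lambda]L.
\end{align*}

\emph{Consequences for $\mh$.} Apply Proposition \ref{structure} to $\mh$, with $P=\pen(\mh)$. Since $R_0(s)\le q$, $c\ge1/2$ and $b_n\to\infty$, we have $\Delta\le3P/q$ with high probability. Then \eqref{S1} gives
\begin{equation}\label{star}
(1-\eta)\Ka+(1-3/q)P-G\le[(2c-\lambda)q+2\lambda]L.
\end{equation}
We claim that, on the same event and for large $n$,
\begin{equation}\label{Glow}
G\ge(\lambda q-O(1))L.
\end{equation}
If $P\ge2cqL$, this is immediate from \eqref{star}. Otherwise $k=|\mh|\le3q$, because the penalty increases with $k$. So $P=(ck+o(1))L$ and $\Delta\le6cL$. By \eqref{S3} and \eqref{bias}, $(1-\eta)\Ka\ge[\mu(q-k+p)-O(1)]L$. Insert this in \eqref{star} and use $k\ge2p$ and $\mu\le c$, to get
\[
(\mu-2c+\lambda)q+(2c-\mu)p-G/L\le O(1).
\]
By \eqref{S2}, $p\ge G/(\lambda L)-O(1)$. Therefore
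\[
(\mu-2c+\lambda)\Big(q-\frac G{\lambda L}\Big)\le O(1),
\]
which proves \eqref{Glow}.

By \eqref{S2} again, $G\le(\lambda/(2c)+3/q)P$, so $P\ge(2cq-O(1))L$ with high probability. Take expectations, divide by \eqref{Rup}, and let $n\to\infty$, $q\to\infty$ and $\mu\downarrow2c-\lambda$, in this order. This gives the lower bound $2c/(2c-\lambda)$ in Theorem \ref{lower}(ii). The matching upper bound is Theorem \ref{main}(i).

In Theorem \ref{exact}, $\lambda=1$. On $\Omega_n$, \eqref{close} shows that the $\hat v_J$ of the free segments tend uniformly to $\theta^0$. They are thus interior to $\F$, and their losses are not truncated. By \eqref{first}, \eqref{freeloss} and \eqref{sym},
\[
K_M(s,\shat)\ge\Kf\ge(1-\eta)G/\varrho_n-\kappa^2k/\eta.
\]
Here $k\le P/b_n=o(G)$, by \eqref{star} and \eqref{Glow}. Thus $K_M(s,\shat)\ge(q-O(1))L$ with high probability. The same passage to the limit gives the lower bound $1/(2c-1)$ for $1/2<c<1$, and $+\infty$ for $c=1/2$.

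\subsubsection{The case $c\ge1$ in Theorem \ref{exact}}

Let $\theta_t$ alternate, at every step, between two fixed distinct points $\theta',\theta''\in\Theta$. Put $2\delta_1=\min_{v\in\F}[D(\theta',v)+D(\theta'',v)]>0$, and choose the points close enough that $2\delta_1\le M$. Any constant fit on an interval $J$ has truncated loss at least $\delta_1(|J|-1)$. Hence $K_M(s,\shat)\ge\delta_1n(1-1/\ell_n)$, whereas $R(s)\le\delta_1n+O(L)$. This gives the lower bound $1$ and completes the proofs of Theorems \ref{lower} and \ref{exact}.\qed

\section{The exponent of classic laws}\label{classic}

\begin{prpstn}\label{laws}
If $\F$ is compact, then $\omega=1$ for every $\ell$. If $\F=\N$, then, whatever $\Theta$:
\begin{enumerate}
\item[(a)] $\omega=1$ for every $\ell$ in one-parameter families and in the categorical family;
\item[(b)] $\omega=1-\nu/\ell$ for $\ell>\nu$ in the Gaussian family on $\mathbb R^\nu$ with unknown mean and covariance matrix.
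\end{enumerate}
\end{prpstn}

\begin{proof}
The compact case is Lemma \ref{tame}(c) with $\beta=0$.

If $d=1$, then $\log\Lambda_N=NI(\bar T)$, where $I$ is the Cram\'er transform of $T$. The set $\{NI>x\}$ is a union of at most two half-lines, and Chernoff's bound gives each a probability at most $e^{-x}$. Hence $\E_\theta\Lambda_N^\alpha\le(1+\alpha)/(1-\alpha)$ for $0<\alpha<1$.

For $d+1$ categories we reduce to the binomial case, as in \cite{Agrawal}. Each count is binomial given the preceding ones, and $\Lambda_N$ is the product of the $d$ corresponding binomial statistics. Successive conditioning gives $\E_\theta\Lambda_N^\alpha\le((1+\alpha)/(1-\alpha))^d$.

In the Gaussian case, affine invariance reduces to a standard sample. For $N>\nu$,
\[
\Lambda_N=(N/e)^{\nu N/2}\det(S)^{-N/2}\exp\{(\operatorname{tr}S+N|\bar Y|^2)/2\},
\]
where $S$ is Wishart with $N-1$ degrees of freedom and independent of $\bar Y$. Integrating against the Wishart density, as in \cite[Chapter 10]{Anderson}, shows that $\E\Lambda_N^\alpha$ is finite exactly when $N(1-\alpha)>\nu$, and then
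\[
\E\Lambda_N^\alpha=\Big(\frac N{2e}\Big)^{\nu N\alpha/2}(1-\alpha)^{-\nu N(1-\alpha)/2}\prod_{i=1}^\nu\frac{\Gamma\big((N(1-\alpha)-i)/2\big)}{\Gamma\big((N-i)/2\big)}.
\]
By Stirling's formula this tends to $(1-\alpha)^{-\nu(\nu+3)/4}$ as $N\to\infty$. The supremum over $N\ge\ell$ is therefore finite exactly when $\alpha<1-\nu/\ell$.
\end{proof}

Table \ref{table} lists the resulting thresholds. For changes in mean and variance, allowing segments of length two doubles both. The coefficient $3/2$ of the Schwarz criterion, with three parameters per segment, then lies between them. It exceeds the optimal one as soon as $\ell\ge4$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cccc}
Distribution&Length&$\omega$&Minimal $c$&Optimal $c$\\\hline
Any family, compact $\F$&$\ell\ge1$&$1$&$1/2$&$1$\\
Any one-parameter family&$\ell\ge1$&$1$&$1/2$&$1$\\
Categorical&$\ell\ge1$&$1$&$1/2$&$1$\\
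Gaussian, mean and variance&$\ell\ge2$&$1-\frac1\ell$&$\frac\ell{2(\ell-1)}$&$\frac\ell{\ell-1}$\\
Gaussian on $\mathbb R^\nu$, all parameters&$\ell>\nu$&$1-\frac\nu\ell$&$\frac\ell{2(\ell-\nu)}$&$\frac\ell{\ell-\nu}$
\end{tabular}
\caption{Critical coefficients of $|m|\log(n/|m|)$.}\label{table}
\end{table}

\section{Conclusion}

The oracle inequality of \cite{CL} holds without positive means and with a fixed minimal length whenever $\omega>0$. The minimal coefficient is $1/(2\omega)$, and twice this value is the exact threshold for \eqref{sharp}. In this sense the factor two of the slope heuristic is the same in all these families, although the penalties themselves are not. For Gaussian means, the value $c=1$ corresponds to the coefficient $2$ that Lebarbier \cite{Leb} obtained by simulation for the least-squares criterion.

We have not determined the best $b$, nor treated $\omega=0$ or the two critical values of $c$ for short segments. Between the thresholds, the exact constant for the loss alone is established only for long segments. Finally, our penalties are deterministic, and the estimation of $\omega$ from the data remains to be analyzed.

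\end{document}
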